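# Multiclass Omniprediction with Sample Complexity Polynomial in the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnipredictor is a single probabilistic predictor which, for every loss in a family, leads to decisions almost as good as those of the best model for that loss. For $k$ classes, generalized linear model losses and norm-bounded linear models, the known sample complexity bounds are exponential in $k$. We show that $k^{O(1/\epsilon^2)}$ samples suffice for error $\epsilon$, in any input dimension. More precisely, the sample complexity is $\binom{k+\lceil 1/\epsilon^2\rceil}{k}^{\Theta(1)}$, and the lower bound holds even against a single known matrix. For a Frobenius ball around zero and $k\ge1/\epsilon$, it drops to $(ke^{1/\epsilon})^{\Theta(1)}$. The polynomial dependence on $k$ extends to non-convex Lipschitz losses, to neural networks and to online prediction.

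## 1 Introduction

We study how many samples are needed to compete with all predictors of the form
$$x\mapsto Wx,$$
under all losses in a large family at once. Here $x$ lies in the Euclidean unit ball, and $W$ has one row of norm at most $1$ for each of $k$ classes. The learner does not know the loss, and outputs a predictor $q(x)$ of the label distribution. A decision maker with loss $\ell$ then takes the action which would be optimal if $q(x)$ were correct. If the resulting risk is within $\epsilon$ of the risk of the best $W$, for every $\ell$ in the family, then $q$ is an *$\epsilon$-omnipredictor* [9]. The standard family consists of the generalized linear model (GLM) losses
$$\ell(a,y)=\omega(a)-a_y, \tag{1}$$
where $\omega$ is convex and its gradient lies in the probability simplex. The cross-entropy loss is one example.

For two classes, about $1/\epsilon^2$ samples suffice, just as for a single loss [18, 11]. For $k$ classes, Hu, Tian and Yang [11] obtained a bound of $k\cdot O(1/\epsilon)^{k+1}$. The exponent was recently lowered to $\max\{k-1,k/2+1\}$ [25]. Both bounds are exponential in $k$ even when $\epsilon$ is a constant. Hu, Tian and Yang point out that calibration alone can be achieved in $k^{\mathrm{poly}(1/\epsilon)}$ rounds. However, in view of a lower bound of Hu and Vadhan [12], they regard the exponential as inevitable for the usual route to omniprediction, which combines calibration with multiaccuracy. This leaves a basic question: *can one omnipredict for linear models with a number of samples polynomial in the number of classes?*

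We answer this question positively, and determine the order of the degree. Our starting point is the work of Magen and Shamir [15] on a different problem, uniform convergence for functions $x\mapsto f(Wx)$. They observed that at resolution $\epsilon$, a matrix of unit Frobenius norm acts on only $1/\epsilon^2$ directions. Its image therefore has a cover whose size does not depend on the dimensions, and one can afford to handle *all* Lipschitz functions $f$ at once. They also showed that a non-zero reference matrix changes the picture, since it can reveal the identity of an example to a convex function which stores a lookup table.

Handling all outer functions at once is what omniprediction asks for, but there are two obstacles. First, the cover depends on $W$, whereas an omnipredictor must summarize $x$ before $W$ is chosen. Second, our matrices have Frobenius norm up to $\sqrt k$, which makes the cover exponential in $k$ again. We overcome both by replacing covers with randomized summaries which serve all $W$ simultaneously.

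The first part of the paper (Section 3) concerns GLM losses. Let
$$N_{k,\epsilon}:=\binom{k+\lceil 1/\epsilon^2\rceil}{k}.$$

- In Subsection 3.1 we prove that the sample complexity is $N_{k,\epsilon}^{\Theta(1)}$, with universal constants in the exponent. For $k\ge\epsilon^{-3}$ this equals $k^{\Theta(1/\epsilon^2)}$. Thus, it is polynomial in $k$ for every fixed $\epsilon$, but not jointly polynomial in $k$ and $1/\epsilon$. The learner runs in time polynomial in the sample size and the input dimension, and returns a deterministic predictor.
- In Subsection 3.2 we bound the Frobenius distance from a reference matrix $W_0$. For $W_0=0$ and $k\ge1/\epsilon$, the sample complexity is $(ke^{1/\epsilon})^{\Theta(1)}$, so the degree in $k$ no longer depends on $\epsilon$. For $W_0=I/4$ it is $N_{k,\epsilon}^{\Theta(1)}$, even if the allowed distance is zero.

The second part (Section 4) concerns arbitrary Lipschitz losses.

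- We show that $k^{O(1/\epsilon^2)}$ samples still suffice. The same argument gives omnipredictors for deep networks, with no dependence on width or depth.
- We obtain an online version, which needs $k^{\tilde O(1/\epsilon^2)}$ rounds on any fixed sequence of examples.

Section 5 lists open problems. Complete proofs are in the appendix.

### 1.1 Comparison to Previous Work

**Multiclass omniprediction.** The closest results are those of [11] and [25, Corollary 3.20], which treat GLM losses and linear models. An earlier exponential bound is due to [14]. For fixed $k$ and $\epsilon\to0$, the bounds of [11, 25] are sharper than ours, and we claim no improvement there. Our contribution concerns large $k$. To our knowledge, polynomial dependence on $k$ was previously available only for restricted decision makers, such as those with few actions or coordinate-wise separable losses [24, 16], or with losses of small circuit complexity [12]. The work [1] studies a different model, in which the predictor consists of linear scores.

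**Calibration in high dimensions.** Peng [19] and Fishelson et al. [7] achieve online calibration in $k^{\tilde O(1/\epsilon^2)}$ rounds, without features or comparators. We use this as a black box for our online result only. Hu and Vadhan [12, Corollary 2.9] show that calibrated multiaccuracy can require circuits of size exponential in $k$. Remark 2 explains why this is compatible with our results.

**Vector-valued linear predictors.** Convex functions which store a hidden set as a maximum of affine pieces were used to refute uniform convergence in [6, 15, 21]. Those problems remain learnable by stochastic gradient descent. We use the same device, but our lower bound must hold for every learner.

**Techniques.** Randomized rounding of a probability vector is a form of Maurey's empirical method [20]. The boosting procedure we use is standard [10, 8], and the use of Jensen's inequality inside a cell goes back to [9]. Partitions which nearly preserve the covariance of a random vector were constructed in [2, 13], and spectral truncation is used in a similar spirit in [23]. Decomposing a measure through a Gaussian observation is the idea of [5, 4]. Simulating such an observation with a random codebook is known as likelihood encoding [22]. Our derandomization step is related to the rounding arguments of [13, 17].

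## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. The probability simplex in $\mathbb R^k$ is $\Delta_k$, and $e_1,\dots,e_k$ are its vertices. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $w_j$ is row $j$ of $W$. Logarithms are natural. The letters $c,C,\epsilon_0$ denote positive universal constants, which we do not optimize. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in its argument. All functions and suprema are assumed measurable.

**Losses and Comparators.** The inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1\}$, and the actions lie in $\mathcal A=[-1,1]^k$. A loss is a function $\ell:\mathcal A\times[k]\to\mathbb R$. For $p\in\Delta_k$, we let $\ell(a,p)=\sum_yp_y\ell(a,y)$. We consider two families:

- $\mathcal L_{\rm GLM}$ consists of the losses in Eq. (1), with $\omega:\mathbb R^k\to\mathbb R$ convex and differentiable, and $\nabla\omega\in\Delta_k$ everywhere.
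- $\mathcal L_{\rm Lip}$ consists of all losses with $|\ell(a,y)-\ell(a',y)|\le2\|a-a'\|_\infty$. It contains $\mathcal L_{\rm GLM}$.

Subtracting $\ell(0,y)$ from a loss affects neither optimal actions nor differences of risks. Hence, in upper bounds we may assume $|\ell|\le2$.

A comparator is a map $h:\mathcal X\to\mathcal A$. Identifying matrices with linear maps, let
$$\mathcal W_{\rm row}=\{W\in\mathbb R^{k\times d}:\max_j\|w_j\|\le1\},\qquad \mathcal W_F=\{W\in\mathbb R^{k\times d}:\|W\|_F\le1\}.$$
The first class consists of all linear maps from $\mathcal X$ into $\mathcal A$.

**Sample Complexity Measures.** For a loss $\ell$ and $q\in\Delta_k$, a *best response* $b_\ell(q)$ is a minimizer of $\ell(\cdot,q)$ over $\mathcal A$. All our bounds hold for every way of breaking ties.

**Definition 1 (Omniprediction).** A possibly randomized map $q:\mathcal X\to\Delta_k$ is an *$\epsilon$-omnipredictor* for losses $\mathcal L$ and comparators $\mathcal H$, under a distribution of $(x,y)$, if
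$$\mathbb E\,\ell(b_\ell(q(x)),y)\le\mathbb E\,\ell(h(x),y)+\epsilon\qquad\text{for all }\ell\in\mathcal L,\ h\in\mathcal H.$$
The sample complexity $m^*(\mathcal L,\mathcal H,\epsilon)$ is the least $m\ge1$ for which some learner, given $m$ i.i.d. examples from any distribution, returns an $\epsilon$-omnipredictor with probability at least $9/10$.

Our lower bounds allow randomized predictors, while our upper bounds on $m^*$ are attained by deterministic ones. Some dependence on $k$ is necessary even without features:

**Observation 1.** *For any non-empty $\mathcal W\subseteq\mathcal W_{\rm row}$ and $\epsilon\le\epsilon_0$, we have $m^*(\mathcal L_{\rm GLM},\mathcal W,\epsilon)\ge ck/\epsilon^2$.*

We also use the Rademacher complexity
$$R_m(\mathcal H)=\sup_{(x_i,y_i)_{i=1}^m}\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\sigma_i\,h(x_i)_{y_i}\Big|,$$
where the $\sigma_i$ are independent uniform signs. If label $j$ occurs $m_j$ times, then maximizing over each row separately bounds the expectation for $\mathcal W_{\rm row}$ by $\frac1m\sum_j\sqrt{m_j}$. Thus $R_m(\mathcal W_{\rm row})\le\sqrt{k/m}$.

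The following notion takes the place of a cover in our upper bounds.

**Definition 2 (Sketch).** A *sketch* of size $N$ is a map $\pi$ from $\mathcal X$ to distributions on an $N$-element set $\mathcal Z$. Given $x$, we draw $Z\sim\pi(x)$ independently of $y$. The sketch is *$\alpha$-sufficient* for $(\mathcal L,\mathcal H)$ if
$$\min_{g:\mathcal Z\to\mathcal A}\mathbb E\,\ell(g(Z),y)\le\mathbb E\,\ell(h(x),y)+\alpha\qquad\text{for all }\ell\in\mathcal L,\ h\in\mathcal H.$$

Given a sufficient sketch, we can predict the empirical label distribution of each of its values. Hashing removes the randomness at prediction time.

**Lemma 1.** *Let $\mathcal L\subseteq\mathcal L_{\rm Lip}$ and $\epsilon\in(0,1]$. Given an $(\epsilon/2)$-sufficient sketch of size $N$ and $O(N^2k^2/\epsilon^5)$ fresh examples, one can construct a deterministic predictor which is an $\epsilon$-omnipredictor with probability at least $19/20$. Apart from evaluations of $\pi$, the running time is polynomial in $N$, $k$ and $1/\epsilon$.*

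**Remark 1.** The unit normalization loses no generality. Suppose the rows have norm at most $B$ and the actions lie in $[-B,B]^k$. Both loss families are preserved by $\ell\mapsto\ell(B\,\cdot,\cdot)/B$, so the results apply with $\epsilon/B$ in place of $\epsilon$.

## 3 Linear Predictors with Generalized Linear Losses

### 3.1 Tight Sample Complexity Bounds with Bounded Rows

We start with the lower bound. It holds for a single comparator which is known to the learner, so the difficulty does not come from the size of the comparator class.

**Theorem 1.** *Let $d=k\ge2$, $\epsilon\le\epsilon_0$ and $W_0=I/4$. Then*
$$m^*(\mathcal L_{\rm GLM},\{W_0\},\epsilon)\ge N_{k,\epsilon}^{\,c}.$$

Padding with zeros extends the theorem to all $d\ge k$. We include small $k$ so that one formula covers all parameters, but the main case is $k\gg1/\epsilon^2$.

In that case, the inputs are normalized indicators of sets of about $1/\epsilon^2$ labels, no two of which overlap too much. As in [15], $W_0x_i$ identifies the input, and the loss is built from a maximum of affine functions. The action $W_0x_i$ amounts to a bet that the label falls in the $i$-th set. A hidden sign determines whether this bet gains $3\gamma$ or loses $\gamma$ in expectation, where $\gamma$ is of order $\epsilon$. The comparator always bets, and gains $\gamma$ on average. The loss also offers a doubled version of each losing bet, with a small bonus. On an input it has not seen, the learner cannot tell the sign. If it recommends the bet, the decision maker doubles it exactly when it loses, and gains only about $\gamma/2$ on average. If it does not recommend the bet, the decision maker gains nothing.

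Our main result is a matching upper bound. It holds even when the linear map is applied on top of learned features, as in the last layer of a neural network.

**Theorem 2.** *Let $\Phi$ be a class of maps from $\mathcal X$ to the unit ball of $\mathbb R^n$, and let*
$$\mathcal H=\{x\mapsto W\phi(x):\ \phi\in\Phi,\ W\in\mathbb R^{k\times n},\ \max_j\|w_j\|\le1\}.$$
*Suppose that $R_m(\mathcal H)\le\sqrt{D/m}$ for all $m$. Then for every $\epsilon\in(0,1]$,*
$$m^*(\mathcal L_{\rm GLM},\mathcal H,\epsilon)\le N_{k,\epsilon}^{\,C}+\frac{CD\log k}{\epsilon^4}.$$
*For $\mathcal H=\mathcal W_{\rm row}$, training and prediction take a number of real arithmetic operations and exponentiations which is polynomial in $N_{k,\epsilon}$ and $d$.*

For linear models we may take $D=k$. Since $N_{k,\epsilon}\ge\max\{k,1/\epsilon^2\}$, we obtain:

**Corollary 1.** *For all $d\ge k\ge2$ and $\epsilon\le\epsilon_0$,*
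$$N_{k,\epsilon}^{\,c}\le m^*(\mathcal L_{\rm GLM},\mathcal W_{\rm row},\epsilon)\le N_{k,\epsilon}^{\,C}.$$
*The upper bound holds for every $d$.*

Thus, the sample complexity is $\epsilon^{-\Theta(k)}$ for $k\le1/\epsilon$, and $2^{\Theta(k)}$ for $k$ of order $1/\epsilon^2$. Beyond that point the exponential growth stops, and for $k\ge1/\epsilon^3$ it is $k^{\Theta(1/\epsilon^2)}$.

The proof of Theorem 2 rests on the following idea. A GLM loss couples the action and the label only through $\langle Wx,e_y\rangle=\langle x,W^\top e_y\rangle$. Hence a label distribution $p$ matters to the comparator only through $W^\top p$. Although the simplex has no small $\ell_1$ cover, its image under each $W^\top$ has a small Euclidean cover. Moreover, one randomized rounding of $p$ works for all $W$:

**Lemma 2.** *Let $\delta_1,\dots,\delta_k>0$. Let $\mathcal Z_\delta$ be the set of $z\in\mathbb R^k$ with $z_j\in\{0,\delta_j,2\delta_j,\dots\}$ and $\sum_jz_j\le2$. For every $p\in\Delta_k$ there is a distribution $\rho(p)$ on $\mathcal Z_\delta$, computable in $O(k|\mathcal Z_\delta|)$ operations, such that every matrix $W$ with $k$ rows satisfies*
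$$\mathbb E_{Z\sim\rho(p)}\|W^\top(Z-p)\|^2\le2\sum_j\delta_jp_j\|w_j\|^2.$$
*If $\delta_j=1/R$ for all $j$ and an integer $R$, then $|\mathcal Z_\delta|=\binom{k+2R}{k}$. In general, $\log|\mathcal Z_\delta|\le3\big(\sum_j1/\delta_j\big)^{1/2}$.*

We would like to round the true conditional label distribution, but it cannot be learned. Instead, we learn a surrogate $p(x)$ whose errors are nearly uncorrelated with the comparators and with every function of its own rounding. The rounded surrogate is then a sufficient sketch.

**Remark 2.** The proof shows that $\mathbb E\langle h(x),e_y-\mathbb E[e_y\mid Z]\rangle\le\epsilon/2$ for all $h\in\mathcal H$. In other words, the randomized predictor $\mathbb E[e_y\mid Z]$ is both calibrated and multiaccurate, and it takes only $N_{k,\epsilon}^{O(1)}$ values. This does not contradict [12], where the test is a general function with values in $[-1,1]^k$. Writing such a function as $W\phi(x)$ with $\|\phi(x)\|\le1$ may require rows of norm $\sqrt k$. By Remark 1, our bound is then exponential in $k$ as well.

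### 3.2 Frobenius Norm Bounds and the Role of $W_0$

A bound on the Frobenius norm forces the classes to share one norm budget. This removes $\epsilon$ from the exponent of $k$.

**Theorem 3.** *For all $d$, $k\ge2$ and $\epsilon\in(0,1]$,*
$$m^*(\mathcal L_{\rm GLM},\mathcal W_F,\epsilon)\le\big(ke^{1/\epsilon}\big)^C.$$
*If $\epsilon\le\epsilon_0$ and $d\ge k\ge1/\epsilon$, then also $m^*(\mathcal L_{\rm GLM},\mathcal W_F,\epsilon)\ge(ke^{1/\epsilon})^c$.*

The exponent is $1/\epsilon$, rather than the $1/\epsilon^2$ suggested by the effective rank of $W$. The reason is that rare classes can be rounded coarsely. We apply Lemma 2 with $\delta_j$ roughly equal to $\epsilon^2/\Pr[y=j]$, so that $\sum_j1/\delta_j=O(1/\epsilon^2)$.

The center of the ball matters. For $W_0=I/4$ and any $B\in[0,3/4]$, the class $\{W:\|W-W_0\|_F\le B\}$ lies between $\{W_0\}$ and $\mathcal W_{\rm row}$. Its sample complexity is therefore $N_{k,\epsilon}^{\Theta(1)}$. For large $k$, moving the center by a matrix of constant spectral norm raises the degree in $k$ from a constant to $\Theta(1/\epsilon^2)$.

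## 4 Linear Predictors and Neural Networks with General Lipschitz Losses

Section 3 used both convexity and the linear dependence of the loss on the label. For large $k$, neither is needed.

**Theorem 4.** *For all $d$, $k\ge2$ and $\epsilon\in(0,1]$,*
$$m^*(\mathcal L_{\rm Lip},\mathcal W_{\rm row},\epsilon)\le k^{C/\epsilon^2}.$$

By Theorem 1, this is optimal up to the constant $C$ whenever $\epsilon\le\epsilon_0$ and $k\ge1/\epsilon^3$.

Here we sketch the input itself. A first attempt is to apply the truncation of [15] to the data rather than to $W$. Project $x$ on the top $1/\epsilon^2$ eigenvectors of $\mathbb E[xx^\top]$, and round it to an $\epsilon$-net. This preserves every $Wx$ up to an average error of $O(\epsilon\|W\|_F)$. For bounded rows, however, we need to control the maximum of $k$ errors, and hence moments of order $\log k$.

We achieve this with a soft truncation, which retains only what survives the addition of Gaussian noise. Draw independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$, and let
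$$\pi_i(x)=\frac{\exp(t\langle\xi_i,x\rangle)}{\sum_{j=1}^N\exp(t\langle\xi_j,x\rangle)}. \tag{2}$$
This sketch is a single random softmax layer, and does not depend on the data.

**Lemma 3.** *Let $\nu\ge2$ be an even integer and $\alpha\in(0,1/40]$. Set $t=\sqrt\nu/\alpha$ and $N=\lceil e^{2\nu/\alpha^2}\rceil$. For any distribution $\mu$ on $\mathcal X$, the following holds with probability at least $19/20$ over $\xi_1,\dots,\xi_N$. There are distributions $\mu_1,\dots,\mu_N$ on $\mathcal X$ such that, for $x\sim\mu$, $Z\sim\pi(x)$ and $x'\sim\mu_Z$,*
$$\mathbb E\|W(x-x')\|_\nu\le106\,\alpha\Big(\sum_j\|w_j\|^\nu\Big)^{1/\nu}$$
*simultaneously for all matrices $W$ with $d$ columns and any number of rows.*

**Application to Deep Neural Networks.** Let $\mathcal H_{L,B}$ consist of all maps $x\mapsto f(Wx)$ with values in $\mathcal A$, where $W$ has any number of rows, $\|W\|_F\le B$, and $\|f(u)-f(v)\|_\infty\le L\|u-v\|$. This is the vector-valued version of the class in [15, Theorem 2]. It contains every network with $1$-Lipschitz activations and outputs clipped to $\mathcal A$, whose first layer has Frobenius norm at most $B$ and whose other layers have spectral norms with product at most $L$. Taking $\nu=2$ in Lemma 3 gives:

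**Corollary 2.** *If $LB\ge1$ and $\epsilon\in(0,1]$, then*
$$m^*(\mathcal L_{\rm Lip},\mathcal H_{L,B},\epsilon)\le k^2\exp(CL^2B^2/\epsilon^2).$$

### 4.1 Bounds for Online Prediction

In the online setting, the learner sees $x_s$ at round $s$, outputs $q_s\in\Delta_k$, and then sees $y_s$. The algorithm of [11] needs about $\epsilon^{-(k+1)}$ rounds. Since the sketch in Eq. (2) can be drawn in advance, we can instead run a separate calibrated forecaster for each of its values.

**Theorem 5.** *For all $d$, $k\ge2$ and $\epsilon\in(0,1]$, there are a randomized online learner and $T_1=k^{\tilde O(1/\epsilon^2)}$ with the following property. For any fixed sequence of $T\ge T_1$ examples, with probability at least $9/10$,*
$$\sup_{\ell\in\mathcal L_{\rm Lip},\,W\in\mathcal W_{\rm row}}\ \frac1T\sum_{s=1}^T\Big(\ell(b_\ell(q_s),y_s)-\ell(Wx_s,y_s)\Big)\le\epsilon.$$

## 5 Discussion and Open Problems

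We have shown that for norm-bounded linear models, the cost of omniprediction grows exponentially with the number of classes only until that number reaches about $1/\epsilon^2$. Several questions remain. Our bounds match up to a polynomial, and the constants in the exponents are far apart. What is the exact degree in $k$ for a given $\epsilon$? For general Lipschitz losses, does the bound $N_{k,\epsilon}^{O(1)}$ hold also when $k$ is close to $1/\epsilon^2$? Finally, Theorem 5 assumes that the sequence is fixed in advance. It would be interesting to allow inputs which depend on past predictions, while keeping the bound independent of $d$.

## References

[1] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

[2] M. Boedihardjo, T. Strohmer and R. Vershynin. Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data. *Foundations of Computational Mathematics*, 2024.

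[3] C. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[4] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

[5] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[6] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[7] M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. 2025.

[8] P. Gopalan, L. Hu, M. P. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[9] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. ITCS, 2022.

[10] U. Hébert-Johnson, M. P. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

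[11] L. Hu, K. Tian and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

[12] L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.

[13] V. Jain, A. Sah and M. Sawhney. Optimal minimization of the covariance loss. *IEEE Transactions on Information Theory*, 2023.

[14] J. Lu, A. Roth and M. Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. arXiv:2502.12564, 2025.

[15] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.

[16] G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. ICML, 2025.

[17] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

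[18] P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

[19] B. Peng. High dimensional online calibration in polynomial time. 2025.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[21] M. Schliserman and T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274, 2024.

[22] E. C. Song, P. Cuff and H. V. Poor. The likelihood encoder for lossy compression. *IEEE Transactions on Information Theory*, 2016.

[23] D. Vasan. Convergence rate of empirical measures in the subspace robust Wasserstein distance. arXiv:2512.04462, 2025.

[24] S. Zhao, M. P. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. NeurIPS, 2021.

[25] The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

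## Appendix A: Proofs

We repeatedly use the following consequence of the additivity of variance. If $V_1,\dots,V_m$ are independent random vectors in $\mathbb R^J$ with $\mathbb E\|V_i\|^2\le v$, and $\bar V$ is their average, then
$$\mathbb E\|\bar V-\mathbb E\bar V\|\le\sqrt{v/m},\qquad\mathbb E\|\bar V-\mathbb E\bar V\|_1\le\sqrt{Jv/m}. \tag{3}$$

### A.1 Proof of Observation 1

A *menu* is a finite set of affine functions $u(p)=\langle a,p\rangle-\theta$ with $\|a\|_\infty\le1/2$. An item is *active* at $q$ if it maximizes $u(q)$ over the menu. The next lemma turns a menu into a GLM loss.

**Lemma 4.** *For every menu and $\kappa\in(0,1/2]$, there is $\ell\in\mathcal L_{\rm GLM}$ such that for all $p,q\in\Delta_k$:*

1. *$\ell(a,p)\le-u(p)$ for every item $u=\langle a,\cdot\rangle-\theta$.*
2. *Every best response $b$ to $q$ satisfies $\ell(b,p)\ge-\max\{u(p):u\text{ is active at }q\}-\kappa$.*

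*Proof.* Let $U$ be the pointwise maximum of the items. Let $\psi(p)=U(p)+\frac\kappa2\|p\|^2$ on $\Delta_k$, and $\psi=\infty$ elsewhere. Define
$$\omega(a)=\max_{p\in\Delta_k}\big(\langle a,p\rangle-\psi(p)\big).$$
The maximizer is unique by strong convexity. Hence $\omega$ is convex and differentiable with gradient in $\Delta_k$, and it defines a loss $\ell\in\mathcal L_{\rm GLM}$. For an item $u=\langle a,\cdot\rangle-\theta$, we have $\psi\ge u$, so $\omega(a)\le\theta$. This is part 1.

By the Fenchel–Young inequality, $\omega(b)-\langle b,q\rangle\ge-\psi(q)$, with equality exactly when $b\in\partial\psi(q)$. By the subdifferential sum rule, $\partial\psi(q)$ consists of the vectors $\bar a+\kappa q+v$. Here $\bar a$ is the slope of a convex combination $\bar u$ of the items active at $q$, and $v$ satisfies $\langle v,p-q\rangle\le0$ for all $p\in\Delta_k$. Taking $v=0$ gives a point of $\mathcal A$. Therefore every best response $b$ lies in $\partial\psi(q)$, and
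$$\begin{aligned}\ell(b,p)&=-\psi(q)-\langle b,p-q\rangle\\&\ge-\bar u(q)-\langle\bar a,p-q\rangle+\tfrac\kappa2\|q\|^2-\kappa\langle q,p\rangle\ \ge\ -\bar u(p)-\kappa.\end{aligned}$$
This is part 2. ∎

*Proof of Observation 1.* Let $x=0$ and $y\sim p$, so that every comparator takes the action $0$. Consider the menu consisting of the zero function and the functions
$$q\mapsto\langle a,q-p\rangle-20\epsilon,\qquad a\in\{\pm1/2\}^k.$$
Apply Lemma 4 with $\kappa=\epsilon$. The comparator has risk at most $0$. The non-zero items equal $-20\epsilon$ at $p$, and the zero function is not active at $q$ if $\|q-p\|_1>40\epsilon$. Thus, an $\epsilon$-omnipredictor satisfies
$$20\epsilon\Pr\big[\|q(0)-p\|_1>40\epsilon\big]-\epsilon\le\epsilon.$$
It follows that running the learner and drawing $q(0)$ estimates any $p\in\Delta_k$ to $\ell_1$ error $40\epsilon$, with probability at least $0.81$. For small $\epsilon$, achieving this error with probability $2/3$ requires $\Omega(k/\epsilon^2)$ samples (see [3]). ∎

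From now on, we take $\epsilon_0$ small enough that the bound of Observation 1 is at least $200k$.

### A.2 Proof of Lemma 1

Let $\alpha=\epsilon/480$ and $\tau=\alpha^2/(Nk)$.

**A deterministic sketch.** Let $K$ be the least power of two with $K\ge N/\alpha$. Round each entry of $\pi(x)$ up or down to a multiple of $1/K$, by a fixed rule which keeps the sum equal to $1$. The resulting distribution $u(x)$ satisfies $\|u(x)-\pi(x)\|_1\le\alpha$, and takes finitely many values. Replacing $\pi$ by $u$ changes the risk of any $g:\mathcal Z\to\mathcal A$ by at most $2\alpha$.

Let $H$ be the least power of two with $H\ge1/(\tau\alpha)$. For each possible value $u$, draw a uniform bucket $\beta_u\in[H]$ and a point $z_u\sim u$. We require only that each of these two families be pairwise independent. Both can therefore be generated by random affine maps over $\mathbb F_2$, applied to the binary encoding of $u$. Once these maps are fixed,
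$$Z'(x)=(\beta_{u(x)},z_{u(x)})$$
is a deterministic sketch of size $N'=NH\le2N^2k/\alpha^3$.

Let $P(u,y)$ be the joint law of $(u(x),y)$, and let $P(u)$ be its marginal. Call $u$ *heavy* if $P(u)\ge\tau$, and *light* otherwise. Call $u$ *bad* if it shares its bucket with a heavy $u'\ne u$. There are at most $1/\tau$ heavy values, so
$$\mathbb E\,P(\mathrm{bad})\le1/(\tau H)\le\alpha.$$
Next, define
$$A_{z,y}=\sum_{u\text{ light}}P(u,y)\big(\mathbf 1[z_u=z]-u_z\big).$$
Pairwise independence gives $\sum_{z,y}\mathbb EA_{z,y}^2\le\sum_{u\text{ light}}\sum_yP(u,y)^2\le\tau$. Hence the entrywise $\ell_1$ norm satisfies $\mathbb E\|A\|_1\le\sqrt{Nk\tau}=\alpha$.

Given $\ell$ and $g:\mathcal Z\to\mathcal A$, define a rule $g'$ on $[H]\times\mathcal Z$ as follows. If bucket $\beta$ contains exactly one heavy value $u$, let $g'(\beta,z)$ minimize $\sum_yP(u,y)\ell(\cdot,y)$. Otherwise, let $g'(\beta,z)=g(z)$.

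On a heavy value which is not bad, $g'$ does at least as well as playing $g(z)$ with $z\sim u$. On a light value which is not bad, it plays $g(z_u)$. Playing $g(z_u)$ on all light values, rather than $g(z)$ with $z\sim u$, costs at most $2\|A\|_1$. The bad values cost at most an additional $4P(\mathrm{bad})$. Thus, for all $\ell$ and $g$,
$$\mathbb E\,\ell(g'(Z'),y)\le\mathbb E\,\ell(g(Z),y)+2\alpha+2\|A\|_1+4P(\mathrm{bad}).$$

**The predictor.** Take $m=\lceil N'k/\alpha^2\rceil$ examples. Let $Q$ and $\hat Q$ be the true and empirical laws of $(Z',y)$. By Eq. (3), $\mathbb E\|\hat Q-Q\|_1\le\alpha$. Let $q(x)$ be the conditional label distribution under $\hat Q$ given $Z'(x)$, or the uniform distribution if that value was not observed.

For every $\ell$, best responding to $q$ minimizes the empirical risk among all functions of $Z'$. Its true risk is therefore within $4\|\hat Q-Q\|_1$ of the best such function. Altogether, $q$ is an $(\epsilon/2+\Xi)$-omnipredictor, where
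$$\Xi=2\alpha+2\|A\|_1+4P(\mathrm{bad})+4\|\hat Q-Q\|_1.$$
Since $\mathbb E\,\Xi\le12\alpha=\epsilon/40$, Markov's inequality gives $\Xi\le\epsilon/2$ with probability at least $19/20$. ∎

### A.3 Proof of Theorem 1

**Lemma 5.** *Let $x_1,\dots,x_M\in\mathcal X$ be distinct, and let $W_0\in\mathcal W_{\rm row}$ satisfy $\|W_0x_i\|_\infty\le1/4$ for all $i$. Let $u_i(p)=\langle W_0x_i,p\rangle-\theta$ for some $\theta\in\mathbb R$. Suppose there are $\gamma>0$ and $p_i^+,p_i^-\in\Delta_k$ with*
$$u_i(p_i^+)=3\gamma,\qquad u_i(p_i^-)=-\gamma,\qquad u_j(p_i^\pm)\le-\gamma\quad(j\ne i).$$
*Then $m^*(\mathcal L_{\rm GLM},\{W_0\},\epsilon)\ge M/200$ for every $\epsilon\le\gamma/20$.*

*Proof.* The claim is trivial for $M<200$. Suppose that $M\ge200$, and consider a learner which uses at most $M/14$ examples.

Draw $\sigma\in\{+,-\}^M$ uniformly. An example is generated by drawing $i\in[M]$ uniformly, and setting $x=x_i$ and $y\sim p_i^{\sigma_i}$. Let $\ell_\sigma$ be the loss given by Lemma 4, with $\kappa=\gamma/20$, for the menu
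$$\{0\}\ \cup\ \{u_j:j\in[M]\}\ \cup\ \{2u_j+\gamma/5:\sigma_j=-\}.$$
The lemma applies, since all slopes have entries in $[-1/2,1/2]$ and $4\gamma=\langle W_0x_i,p_i^+-p_i^-\rangle\le1/2$. We call the items of the last kind *doubled*. Define the sets
$$E_i=\{q\in\Delta_k:\ u_i(q)\ge0\text{ and }u_i(q)\ge u_j(q)\text{ for all }j\},$$
which do not depend on $\sigma$. For the predictor returned by the learner, let $f_i$ be the probability that $q(x_i)\in E_i$, over the predictor's own randomness. We bound the excess risk at $x_i$ in two cases.

- Suppose $\sigma_i=+$. At $p_i^+$, the item $u_i$ equals $3\gamma$ and all other items are non-positive. Moreover, $u_i$ can be active at $q$ only if $q\in E_i$. By Lemma 4, the best response has risk at least $-3\gamma f_i-\kappa$, and the comparator has risk at most $-3\gamma$.
- Suppose $\sigma_i=-$. At $p_i^-$, all items are non-positive, and the doubled items are at most $-1.8\gamma$. If $q\in E_i$, then $2u_i(q)+\gamma/5$ strictly exceeds $0$ and every $u_j(q)$, so only doubled items are active. By Lemma 4, the best response has risk at least $1.8\gamma f_i-\kappa$, and the comparator has risk at most $\gamma$.

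Hence the excess risk under $\ell_\sigma$ is at least $\bar Y-\kappa$, where $\bar Y=\frac1M\sum_iY_i$ and
$$Y_i=\begin{cases}3\gamma(1-f_i)&\text{if }\sigma_i=+,\\ 1.8\gamma f_i-\gamma&\text{if }\sigma_i=-.\end{cases}$$
Each $Y_i$ lies in $[-\gamma,3\gamma]$.

Condition on the sample, the learner's coins, and the signs of the sampled indices. All the $f_i$ are then fixed, and the remaining signs are independent and uniform. For an index which was not sampled, $Y_i$ has conditional mean $\gamma(1-0.6f_i)\ge0.4\gamma$. Thus $\bar Y$ has conditional mean at least
$$\tfrac{13}{14}\cdot0.4\gamma-\tfrac1{14}\gamma=0.3\gamma,$$
and conditional variance at most $4\gamma^2/M$. By Chebyshev's inequality, $\Pr[\bar Y\le0.1\gamma]\le100/M\le1/2$. Consequently, for some fixed $\sigma$, the excess risk exceeds $0.1\gamma-\kappa\ge\epsilon$ with probability at least $1/2$. ∎

We obtain the points $x_i$ from an error-correcting code.

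**Lemma 6.** *Let $Q\ge4$ and $\eta\in(0,1]$. Let $v_1,\dots,v_Q\in\mathbb R^l$ be non-negative unit vectors with a common $\ell_1$ norm $\lambda$ and pairwise inner products at most $1-\eta$. Let $s\ge1$ be an integer with $sl\le k-1$, and let $\beta\in(0,1/4]$. Suppose $d=k$, and $W_0\in\mathcal W_{\rm row}$ satisfies $W_0x=\beta x$ for all $x$ supported on the first $sl$ coordinates. Then*
$$m^*(\mathcal L_{\rm GLM},\{W_0\},\epsilon)\ge\frac{Q^{s/4}}{200}\qquad\text{whenever}\qquad\epsilon\le\frac{\beta\eta}{320\lambda\sqrt s}.$$

*Proof.* At most $2^sQ^{s/4}\le Q^{3s/4}$ words in $[Q]^s$ are at Hamming distance less than $s/4$ from a given word. A greedy choice therefore gives $M\ge Q^{s/4}$ words at pairwise distance at least $s/4$. Map each chosen word $(j_1,\dots,j_s)$ to
$$\frac1{\sqrt s}(v_{j_1},\dots,v_{j_s},0,\dots,0)\in\mathbb R^k.$$
The resulting vectors $x_1,\dots,x_M$ are non-negative unit vectors with $\ell_1$ norm $\Lambda=\lambda\sqrt s$. Their last coordinate is zero, and $\langle x_i,x_j\rangle\le1-\eta/4$ for $i\ne j$. Set
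$$p_i^+=\frac{x_i}\Lambda,\qquad p_i^-=\Big(1-\frac\eta4\Big)p_i^++\frac\eta4e_k,\qquad\gamma=\frac{\beta\eta}{16\Lambda},\qquad\theta=\frac\beta\Lambda-3\gamma.$$
Then $\langle W_0x_i,p_i^+\rangle=\beta/\Lambda$ and $\langle W_0x_i,p_i^-\rangle=\beta/\Lambda-4\gamma$. For $j\ne i$, we have $\langle W_0x_j,p_i^\pm\rangle\le\beta/\Lambda-4\gamma$. The claim follows from Lemma 5. ∎

*Proof of Theorem 1.* Let $r=\lceil1/\epsilon^2\rceil$ and $\tau=(1280\epsilon)^{-2}$. We have $cr\le\tau\le r$, and we may assume $\tau\ge1024$. We apply Lemma 6 with $\beta=1/4$ and one of two alphabets.

- The *basis alphabet* consists of the standard basis of $\mathbb R^Q$. Here $l=Q$ and $\lambda=\eta=1$. The condition on $\epsilon$ holds if $s\le\tau$.
- The *circle alphabet* consists of the vectors $v_j=\frac{\sqrt2}3(1,1,1)+\frac1{\sqrt3}z_j$, where $z_1,\dots,z_Q$ are equally spaced unit vectors in the plane orthogonal to $(1,1,1)$. The $v_j$ are unit vectors, and they are non-negative because $\|z_j\|_\infty\le\sqrt{2/3}$. Their inner products are at most $1-\frac23\sin^2(\pi/Q)\le1-2/Q^2$. Here $l=3$, $\lambda=\sqrt2$ and $\eta=2/Q^2$. The condition on $\epsilon$ holds if $Q^4s\le\tau$.

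We compare the resulting bounds with the standard estimate
$$\log N_{k,\epsilon}\le\min\big\{r\log(e+ek/r),\ \ k+r,\ \ k\log(e+er/k)\big\}.$$
For $k\ge4$ there are three cases.

1. If $k-1\ge4\tau$, use the basis alphabet with $s=\lfloor\tau\rfloor$ and $Q=\lfloor(k-1)/s\rfloor\ge4$. Then $s\log Q\ge cr\log(e+ek/r)$.
2. If $\tau/256\le k-1<4\tau$, use the basis alphabet with $Q=4$ and $s=\lfloor(k-1)/4\rfloor$. Then $s\log Q\ge c(k+r)$.
3. If $k-1<\tau/256$, use the circle alphabet with $s=\lfloor(k-1)/3\rfloor$ and $Q=\lfloor(\tau/s)^{1/4}\rfloor\ge4$. Then $s\log Q\ge ck\log(e+er/k)$.

In each case, $m^*\ge N_{k,\epsilon}^{c/4}/200$. Observation 1 gives $m^*\ge200$, and hence $(m^*)^2\ge N_{k,\epsilon}^{c/4}$. For $k\le3$, we have $N_{k,\epsilon}\le(r+3)^3$, and Observation 1 alone suffices. ∎

### A.4 Proof of Lemma 2

Round each $p_j$ independently to one of the two adjacent multiples of $\delta_j$, so that the result $\tilde Z_j$ has mean $p_j$. If $f_j$ is the fractional part of $p_j/\delta_j$, then
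$$\mathrm{Var}(\tilde Z_j)=\delta_j^2f_j(1-f_j)\le\delta_jp_j.$$
By independence, $\mathbb E\|W^\top(\tilde Z-p)\|^2\le\sum_j\delta_jp_j\|w_j\|^2$ for every $W$.

By Markov's inequality, $\sum_j\tilde Z_j\le2$ with probability at least $1/2$. Let $\rho(p)$ be the law of $\tilde Z$ conditioned on this event. Conditioning at most doubles the expectation of a non-negative variable, which proves the inequality. Each probability in $\rho(p)$ is a product of $k$ explicit factors, up to normalization.

If $\delta_j=1/R$ for all $j$, then $|\mathcal Z_\delta|$ is the number of non-negative integer vectors with sum at most $2R$, which is $\binom{k+2R}k$. In general, we use the generating function bound familiar from counting integer partitions. For any $\beta>0$,
$$|\mathcal Z_\delta|\le e^{2\beta}\prod_j\sum_{i\ge0}e^{-\beta\delta_ji}=e^{2\beta}\prod_j\Big(1+\frac1{e^{\beta\delta_j}-1}\Big)\le\exp\Big(2\beta+\frac1\beta\sum_j\frac1{\delta_j}\Big).$$
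Take $\beta=(\sum_j1/\delta_j)^{1/2}$. ∎

### A.5 Proof of Theorem 2

Fix $\delta$, let $\rho$ be the rounding of Lemma 2, and let $N=|\mathcal Z_\delta|$. For $p:\mathcal X\to\Delta_k$, let $\mathcal T(p)$ consist of the comparators in $\mathcal H$, together with all functions
$$x\mapsto\sum_{z\in\mathcal Z_\delta}\rho_z(p(x))\,v_z,\qquad v_z\in\mathcal A. \tag{4}$$
We call these functions *tests*. All of them take values in $\mathcal A$. We say that $p$ is *$\alpha$-accurate* if $\mathbb E\langle f(x),e_y-p(x)\rangle\le\alpha$ for every $f\in\mathcal T(p)$.

**Lemma 7.** *Let $\alpha\in(0,1]$ and $T=\lfloor18\alpha^{-2}\log k\rfloor+1$. If $R_m(\mathcal H)\le\sqrt{D/m}$ for all $m$, then $O(T(D+Nk+\log T)/\alpha^2)$ examples suffice to find an $\alpha$-accurate $p$ with probability at least $39/40$.*

*Proof.* Start with the uniform prediction, and run for at most $T$ rounds. In each round, draw $m_0$ fresh examples, and look for $f\in\mathcal T(p)$ for which the empirical mean of $\langle f(x),e_y-p(x)\rangle$ exceeds $2\alpha/3$. If there is none, return $p$. Otherwise, replace $p$ by
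$$p'(x)_j\propto p(x)_j\exp(\eta f(x)_j),\qquad\eta=\alpha/3.$$

Condition on the previous rounds, and consider the largest difference between an empirical mean and its expectation, over $\mathcal T(p)$.

- For tests in $\mathcal H$, we have $\langle h(x),e_y-p(x)\rangle=\mathbb E_{\tilde y\sim p(x)}[h(x)_y-h(x)_{\tilde y}]$. By Jensen's inequality and symmetrization, the expected largest difference is at most $4R_{m_0}(\mathcal H)$.
- For the tests in Eq. (4), the largest difference is the entrywise $\ell_1$ error in estimating the mean of $\rho(p(x))(e_y-p(x))^\top$. This $N\times k$ matrix has squared Frobenius norm at most $2$. By Eq. (3), the expected error is at most $\sqrt{2Nk/m_0}$.

Changing one example changes the largest difference by at most $4/m_0$. By McDiarmid's inequality, some $m_0=O((D+Nk+\log T)/\alpha^2)$ makes it at most $\alpha/3$, except with probability $1/(40T)$.

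Suppose this holds in every round. A returned $p$ is then $\alpha$-accurate. Moreover, every update uses a test with true correlation at least $\eta$. By Hoeffding's lemma,
$$\begin{aligned}\mathbb E\log\frac{p'(x)_y}{p(x)_y}&=\eta\,\mathbb Ef(x)_y-\mathbb E\log\sum_jp(x)_je^{\eta f(x)_j}\\&\ge\eta\,\mathbb E\langle f(x),e_y-p(x)\rangle-\frac{\eta^2}2\ \ge\ \frac{\alpha^2}{18}.\end{aligned}$$
The quantity $-\mathbb E\log p(x)_y$ starts at $\log k$ and is non-negative. Hence there are at most $T-1$ updates, and the procedure returns. ∎

**Lemma 8.** *Let $p$ be $\alpha$-accurate, let $Z\sim\rho(p(x))$, and let $\bar p=\mathbb E\,p(x)$. For every $h=W\phi\in\mathcal H$ and $\ell\in\mathcal L_{\rm GLM}$,*
$$\min_{g:\mathcal Z_\delta\to\mathcal A}\mathbb E\,\ell(g(Z),y)\le\mathbb E\,\ell(h(x),y)+2\alpha+\Big(2\sum_j\delta_j\bar p_j\|w_j\|^2\Big)^{1/2}.$$

*Proof.* Let $\bar\phi(Z)=\mathbb E[\phi(x)\mid Z]$, and let $g(Z)=W\bar\phi(Z)=\mathbb E[h(x)\mid Z]\in\mathcal A$. By Jensen's inequality, $\mathbb E\,\omega(g(Z))\le\mathbb E\,\omega(h(x))$. Therefore
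$$\mathbb E\,\ell(g(Z),y)-\mathbb E\,\ell(h(x),y)\le\mathbb E\langle h(x)-g(Z),e_y\rangle. \tag{5}$$
Since $\mathbb E\langle h(x)-g(Z),Z\rangle=0$, the right-hand side equals
$$\mathbb E\langle h(x),e_y-p(x)\rangle+\mathbb E\langle-g(Z),e_y-p(x)\rangle+\mathbb E\big\langle\phi(x)-\bar\phi(Z),\,W^\top(p(x)-Z)\big\rangle.$$
The first term is at most $\alpha$. Since $Z$ is independent of $y$ given $x$, the second term is the correlation of the test in Eq. (4) with $v_z=-g(z)$. It is therefore also at most $\alpha$. For the third term, apply the Cauchy–Schwarz inequality, the bound $\mathbb E\|\phi(x)-\bar\phi(Z)\|^2\le\mathbb E\|\phi(x)\|^2\le1$, and Lemma 2 conditionally on $x$. ∎

The right-hand side of Eq. (5) also equals $\mathbb E\langle h(x),e_y-\mathbb E[e_y\mid Z]\rangle$, which is the quantity in Remark 2.

*Proof of Theorem 2.* Let $\alpha=\epsilon/8$, $r=\lceil1/\epsilon^2\rceil$, and $\delta_j=1/(64r)\le\alpha^2$ for all $j$. By Lemma 2 and Bernoulli's inequality,
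$$N=\prod_{j=1}^k\Big(1+\frac{128r}j\Big)\le\prod_{j=1}^k\Big(1+\frac rj\Big)^{128}=N_{k,\epsilon}^{128}.$$
Find $p$ using Lemma 7. If $p$ is $\alpha$-accurate, then by Lemma 8 the sketch $\rho(p(x))$ is $(2+\sqrt2)\alpha$-sufficient, and $(2+\sqrt2)\alpha\le\epsilon/2$. Now apply Lemma 1. The total failure probability is less than $1/10$. Since $N_{k,\epsilon}\ge\max\{k,1/\epsilon^2\}$, the number of examples is as claimed.

For $\mathcal H=\mathcal W_{\rm row}$, the search in Lemma 7 has a closed form. Row $j$ of the best matrix is the normalized empirical mean of $(e_y-p(x))_j\,x$. The best $v_z$ is the sign vector of the empirical mean of $\rho_z(p(x))(e_y-p(x))$. Evaluating $p$ at a new point amounts to replaying at most $T$ updates, each in $O(k(N+d))$ operations. This gives the stated running time. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Let $\alpha=\epsilon/8$, and let $P\in\Delta_k$ be the marginal law of $y$. Let $\hat P$ be its empirical estimate from $1600k^2$ examples. By Eq. (3) and Markov's inequality, $\|\hat P-P\|_\infty\le1/k$ with probability at least $39/40$. Set
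$$\delta_j=\frac{\alpha^2}{\hat P_j+2/k}.$$
Then $\sum_j1/\delta_j=3/\alpha^2$, so Lemma 2 gives $N\le e^{6/\alpha}$.

Apply Lemma 7 to $\mathcal H=\mathcal W_{\rm row}\supseteq\mathcal W_F$, with $D=k$ and accuracy $\min\{\alpha,1/k\}$. The tests in Eq. (4) include all constant functions with values in $\mathcal A$. Hence, on success, $\|\bar p-P\|_1\le1/k$. It follows that $\bar p_j\le\hat P_j+2/k$, that is, $\delta_j\bar p_j\le\alpha^2$.

For $W\in\mathcal W_F$, the excess risk in Lemma 8 is therefore at most $2\alpha+\sqrt2\,\alpha\|W\|_F\le\epsilon/2$. Lemma 1 completes the construction. The failure probability is at most $1/40+1/40+1/20=1/10$, and the number of examples is polynomial in $k$, $1/\epsilon$ and $e^{48/\epsilon}$.

**Lower bound.** It suffices to consider $d=k$. Let $s=\lfloor1/(1280\epsilon)\rfloor$. For small $\epsilon_0$, we have $s\ge1$ and $4s\le k-1$. Let $W_0$ be diagonal, with its first $4s$ diagonal entries equal to $\beta=1/(4\sqrt s)$ and the others zero. Then $\|W_0\|_F=1/2$.

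Apply Lemma 6 with the basis alphabet and $Q=4$. Its condition reads $\epsilon\le1/(1280s)$, which holds. Thus $m^*\ge4^{s/4}/200$. Observation 1 gives $m^*\ge200k$. Multiplying the two bounds yields $(m^*)^2\ge k\,4^{s/4}$, which proves the claim. ∎

### A.7 Proof of Lemma 3

Let
$$K(x,\xi)=\exp\big(t\langle\xi,x\rangle-t^2\|x\|^2/2\big)$$
be the density of $\mathcal N(tx,I_d)$ with respect to $\mathcal N(0,I_d)$. For standard Gaussian $\xi$, it has mean $1$ and second moment $e^{t^2\|x\|^2}\le e^{t^2}$. By the choice of $N$,
$$\sqrt{e^{t^2}/N}\le e^{-\nu/(2\alpha^2)}\le\alpha^\nu. \tag{6}$$
Let $\bar K(\xi)=\int K(x,\xi)\,\mu(dx)$, and let $\mu^\xi$ be the distribution with density $K(\cdot,\xi)/\bar K(\xi)$ with respect to $\mu$. We take $\mu_i=\mu^{\xi_i}$.

**Removing the normalization.** Let $S(x)=\frac1N\sum_iK(x,\xi_i)$, so that $K(x,\xi_i)/N=S(x)\pi_i(x)$. The pair $(x,x')$ has law $\sum_i\pi_i(x)\,\mu(dx)\,\mu_i(dx')$. We compare it with the positive measure
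$$\Gamma(dx,dx')=\frac1N\sum_iK(x,\xi_i)\,\mu(dx)\,\mu_i(dx').$$
The difference between the two has total absolute mass at most
$$\Xi_1=\int|1-S(x)|\,\mu(dx).$$
By Eqs. (3) and (6), $\mathbb E\,\Xi_1\le\alpha^\nu\le\alpha$.

**Moments of $\Gamma$.** Define the tensor
$$\mathsf T(\xi)=\iint(x-x')^{\otimes\nu}K(x,\xi)\,\mu(dx)\,\mu^\xi(dx').$$
Its Euclidean norm is at most $2^\nu\bar K(\xi)$, and $\mathbb E\bar K(\xi)^2\le e^{t^2}$ by Jensen's inequality. Let
$$\Xi_2=\Big\|\frac1N\sum_i\mathsf T(\xi_i)-\mathbb E\,\mathsf T(\xi)\Big\|.$$
By Eqs. (3) and (6), $\mathbb E\,\Xi_2\le(2\alpha)^\nu$.

To evaluate $\mathbb E\,\mathsf T(\xi)$, draw $X\sim\mu$, then $G\sim\mathcal N(tX,I_d)$, and then $X'\sim\mu^G$. By the definition of $K$, we have $\mathbb E\,\mathsf T(\xi)=\mathbb E(X-X')^{\otimes\nu}$. By Bayes' rule, $\mu^G$ is the conditional law of $X$ given $G$. Hence $(X',G)$ and $(X,G)$ have the same law, and both $X-G/t$ and $X'-G/t$ are distributed as $\mathcal N(0,I_d/t^2)$. The $\nu$-th moment of a standard Gaussian is at most $\nu^{\nu/2}$. By Minkowski's inequality, every $w\in\mathbb R^d$ therefore satisfies
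$$\langle\mathbb E\,\mathsf T(\xi),w^{\otimes\nu}\rangle=\mathbb E\langle w,X-X'\rangle^\nu\le(2\sqrt\nu\,\|w\|/t)^\nu=(2\alpha)^\nu\|w\|^\nu.$$

**Conclusion.** By Markov's inequality, with probability at least $19/20$ we have both $\Xi_1\le40\alpha$ and $\Xi_2\le40(2\alpha)^\nu$. On this event, $\Gamma$ has mass at most $2$, and for all $w$ simultaneously,
$$\int\langle w,x-x'\rangle^\nu\,d\Gamma=\Big\langle\frac1N\sum_i\mathsf T(\xi_i),w^{\otimes\nu}\Big\rangle\le41(2\alpha)^\nu\|w\|^\nu.$$
Given $W$, let $R=(\sum_j\|w_j\|^\nu)^{1/\nu}$. Summing over the rows and applying Hölder's inequality gives
$$\int\|W(x-x')\|_\nu\,d\Gamma\le2\cdot41^{1/\nu}\cdot2\alpha R\le26\alpha R.$$
Since $\|W(x-x')\|_\nu\le2R$ everywhere, passing from $\Gamma$ to the law of $(x,x')$ adds at most $2R\,\Xi_1\le80\alpha R$. ∎

### A.8 Proof of Theorem 4 and Corollary 2

Apply Lemma 3 with $\mu$ the marginal law of $x$. Given $Z$, the point $x'$ is drawn independently of $y$. Thus, for any comparator $h$, the action $h(x')$ is a randomized function of $Z$. Randomizing cannot improve on the best deterministic function of $Z$, so every $\ell\in\mathcal L_{\rm Lip}$ satisfies
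$$\min_g\mathbb E\,\ell(g(Z),y)\le\mathbb E\,\ell(h(x'),y)\le\mathbb E\,\ell(h(x),y)+2\,\mathbb E\|h(x)-h(x')\|_\infty. \tag{7}$$

For Theorem 4, let $\nu$ be the least even integer with $\nu\ge\log k$, and let $\alpha=\epsilon/1200$. Every $W\in\mathcal W_{\rm row}$ satisfies $(\sum_j\|w_j\|^\nu)^{1/\nu}\le k^{1/\nu}\le e$. Since $\|\cdot\|_\infty\le\|\cdot\|_\nu$, the last term of Eq. (7) is at most $212e\alpha\le\epsilon/2$. Hence, with probability at least $19/20$, Eq. (2) defines an $(\epsilon/2)$-sufficient sketch of size $k^{O(1/\epsilon^2)}$.

For Corollary 2, let $\nu=2$ and $\alpha=\epsilon/(424LB)$. For $h\in\mathcal H_{L,B}$, the last term of Eq. (7) is at most $212LB\alpha=\epsilon/2$. The sketch has size $\exp(O(L^2B^2/\epsilon^2))$.

In both cases, Lemma 1 completes the proof, with total failure probability at most $1/10$. ∎

### A.9 Proof of Theorem 5

We use the main theorem of Peng [19]. For every $k\ge2$ and $\alpha\in(0,1)$, there are a horizon $T_0=k^{\tilde O(1/\alpha^2)}$ and a randomized online forecaster whose predictions $q_s\in\Delta_k$ satisfy, for every label sequence of length $T_0$,
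$$\mathbb E\,\mathrm{Cal}\le\alpha T_0,\qquad\text{where}\quad\mathrm{Cal}=\sum_q\Big\|\sum_{s:\,q_s=q}(e_{y_s}-q)\Big\|_1.$$
Group the rounds by the value of $q_s$, and use $\ell(b_\ell(q),q)\le\ell(a,q)$ and $|\ell|\le2$. This gives, for all $\ell\in\mathcal L_{\rm Lip}$ and $a\in\mathcal A$,
$$\sum_{s=1}^{T_0}\big(\ell(b_\ell(q_s),y_s)-\ell(a,y_s)\big)\le4\,\mathrm{Cal}. \tag{8}$$

Set $\alpha=\epsilon/400$. The learner first draws the sketch used for Theorem 4, which has size $N=k^{O(1/\epsilon^2)}$. It keeps one copy of the forecaster for each value of the sketch, and restarts a copy after every $T_0$ uses. At round $s$ it draws $Z_s\sim\pi(x_s)$, outputs the prediction of copy $Z_s$, and passes $y_s$ to that copy. Let
$$T_1=\max\{Nk/\alpha^2,\ NT_0/\alpha\}=k^{\tilde O(1/\epsilon^2)}.$$

Consider the uniform distribution on the $T$ examples. Since the sequence is fixed, the sketch is $(\epsilon/2)$-sufficient under this distribution with probability at least $19/20$. Condition on such a sketch. Let $P$ be the corresponding law of $(Z,y)$, and let $\hat P$ be the empirical law of the pairs $(Z_s,y_s)$. The $Z_s$ are independent and $\mathbb E\hat P=P$, so Eq. (3) gives $\mathbb E\|\hat P-P\|_1\le\alpha$. By sufficiency, for every $\ell$ and $W$ there is $g:\mathcal Z\to\mathcal A$ with
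$$\frac1T\sum_s\ell(g(Z_s),y_s)\le\frac1T\sum_s\ell(Wx_s,y_s)+\frac\epsilon2+2\|\hat P-P\|_1.$$

Apply Eq. (8), with $a=g(z)$, to each completed run of copy $z$. The incomplete runs contain at most $NT_0$ rounds in total. Hence the supremum in the theorem is at most $\epsilon/2+\Xi$, where
$$\Xi=2\|\hat P-P\|_1+\frac4T\sum_{\text{completed runs}}\mathrm{Cal}+\frac{4NT_0}T.$$
Given $Z_1,\dots,Z_T$, each run faces a fixed label sequence, and at most $T/T_0$ runs are completed. Therefore $\mathbb E\,\Xi\le2\alpha+4\alpha+4\alpha=\epsilon/40$. By Markov's inequality, $\Xi\le\epsilon/2$ with probability at least $19/20$. The total failure probability is at most $1/10$. ∎
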